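# A direct proof of the limit theorems for generalized quantile processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the functional central limit theorem of Einmahl and Mason for generalized quantile processes. Under their conditions, the empirical quantile is trapped between two population quantiles taken at explicit random levels, and the mean value theorem finishes the argument. No auxiliary process or inversion lemma is used. The same two inequalities and a martingale bound give their extension to the whole unit interval, under their tail conditions. We require the normalizing derivative to be positive. The original proof uses this tacitly, and we show that the conclusions are false without it.

## 1. Introduction and main results

Einmahl and Mason (1992) defined the $t$th generalized quantile of a distribution as the least size of a set, from a given class, that has probability at least $t$. They proved a functional central limit theorem for its empirical counterpart, with a limit that need not be Gaussian. The aim of this note is to obtain that theorem directly from the definition of the quantile. We first recall the setting.

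Let $P_n$ be the empirical measure of independent random vectors $X_1,\dots,X_n$ in $\mathbb R^d$ with law $P$. Given a class $\mathbb A$ of Borel sets and a function $\lambda:\mathbb A\to\mathbb R$, put, for $0<t<1$,

$$
\begin{aligned}
U(t)&=\inf\{\lambda(A):A\in\mathbb A,\ P(A)\ge t\},\\
U_n(t)&=\inf\{\lambda(A):A\in\mathbb A,\ P_n(A)\ge t\},\\
T_t&=\{A\in\mathbb A:P(A)=t,\ \lambda(A)=U(t)\}.
\end{aligned}
$$

Let $T_0=\{\emptyset\}$, $T_1=\{\mathbb R^d\}$, $L=U(0+)$ and $R=U(1-)$. On $\mathbb A^*=\mathbb A\cup\{\emptyset,\mathbb R^d\}$ consider the pseudometric $d_0(A,A')=P(A\triangle A')$ and the empirical process $\alpha_n=n^{1/2}(P_n-P)$. The conditions of Einmahl and Mason, in their numbering, are as follows.

**(C₁)** The function $\lambda$ is $d_0$-continuous, and almost surely every $U_n$ is finite on $(0,1)$.

**(C₂)** For some countable $\mathbb D\subset\mathbb A$, the indicator of each set in $\mathbb A$ is the pointwise limit of a sequence of indicators of sets in $\mathbb D$.

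**(C₃)** In the supremum metric, and in the sense of Dudley (1978), $\alpha_n$ converges weakly to a centered Gaussian process $B_P$ on $\mathbb A^*$. This process has covariance $P(A\cap A')-P(A)P(A')$ and bounded, uniformly $d_0$-continuous paths.

**(C₄)** Every $A\in\mathbb A$ has $0<P(A)<1$.

**(C₅)** No $T_t$ is empty.

**(C₆)** Given $\gamma>0$, there is a $\delta>0$ such that, if $s,t\in[0,1]$ and $|s-t|<\delta$, each member of $T_s$ is at distance less than $\gamma$ from some member of $T_t$.

**(C₇)** The function $U$ is strictly increasing, and its inverse $H$ has a continuous derivative $h$ on $(L,R)$.

**(C₈)** Given $\gamma>0$, there is a $\delta\in(0,1)$ such that, if $0<s<1$, each $A\in\mathbb A$ with $s-\delta<P(A)<s$ and $\lambda(A)<U(s)$ is at distance less than $\gamma$ from some member of $T_{H(\lambda(A))}$.

[The original form of (C₈) has the further premise $s>\delta$, so $\delta<1$ is understood there. The two forms are equivalent: a level $s\le\delta$ can be replaced by any level strictly between $\delta$ and $\min(1,\delta+P(A))$, and the conclusion does not involve $s$.]

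As in the original paper, the theorems are stated on a probability space $(\Omega,\mathbb F,\mathbb P)$ with versions of $\alpha_n$ and $B_P$ for which

$$
\sup_{A\in\mathbb A^*}|\alpha_n(A)-B_P(A)|\to0\quad\text{a.s.}\tag{1.1}
$$

Such versions exist under (C₂) and (C₃), by the Skorohod–Dudley–Wichura theorem [Gaenssler (1983), page 82]. On this space $P_n$ stands for $P+n^{-1/2}\alpha_n$. With $g=h\circ U$, the generalized quantile process and the process describing its limit are

$$
\beta_n(t)=g(t)\,n^{1/2}\bigl(U_n(t)-U(t)\bigr),\qquad B(t)=\sup_{A\in T_t}B_P(A).
$$

**THEOREM 1.1.** *Assume* (C₁)–(C₈), *and let $0<a<b<1$. On the probability space of* (1.1),

$$
\sup_{a\le t\le b}|\beta_n(t)+B(t)|\to0\quad\text{a.s.}\tag{1.2}
$$

*if and only if $g>0$ on $[a,b]$.*

**THEOREM 1.2.** *Assume* (C₁)–(C₈) *and $g>0$ on $(0,1)$. Suppose that $\lambda\ge0$, that $0<h(L+)<\infty$ and that $h$ is nonincreasing near $R$. If $h(R-)=0$, suppose also that, near $R$, the function $h$ is differentiable and*

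$$
(1-H)\,|h'|\le Mh^2\tag{1.3}
$$

*for some $0<M<\infty$. Then, on the probability space of* (1.1),

$$
\sup_{0<t<1}|\beta_n(t)+B(t)|\to_{\mathbb P}0.\tag{1.4}
$$

**REMARK 1.1.** These are Theorems 1.1 and 1.2 of Einmahl and Mason (1992), with the positivity of $g$ made explicit. Their statements omit it, but their formula (3.16) divides by $g$. No valid case is lost, since both conclusions fail whenever $g$ has a zero in the interval concerned. Section 2 shows that the other assumptions allow such a zero.

**REMARK 1.2.** By (C₁) and (C₂), the infimum defining the step function $U_n$ may be restricted to $\mathbb D$. Since $\mathbb A$ is $d_0$-separable, each $B(t)$ is a countable supremum, and $B$ is continuous by (C₆). Hence the suprema in (1.2) and (1.4) are random variables.

*Discussion.* The original proof of Theorem 1.1 introduces $\overline P_n(t)=\sup\{P_n(A):\lambda(A)\le U(t)\}$ and proves a limit theorem for it, splitting the sets at probability $t-n^{-1/4}$. It then inverts $\overline P_n$ by the lemma of Vervaat (1972), identifies the inverse with $H\circ U_n$ in a further lemma, and applies the mean value theorem. We replace everything before the last step by

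$$
U\Bigl(t-\frac{B(t)+\varepsilon}{n^{1/2}}\Bigr)\le U_n(t)\le U\Bigl(t-\frac{B(t)-\varepsilon}{n^{1/2}}\Bigr),
$$

made precise in Proposition 3.1. Each inequality is checked by estimating the empirical measure of one set. The constraint $P_n(A)\ge t$ itself localizes that set, so no splitting is needed. For Theorem 1.2, a maximal inequality replaces Bennett's inequality and a summation over two ranges.

Several ingredients are borrowed. The successive use of (C₈) and (C₆), the mean value step and the choice of sets at dyadic levels come from Einmahl and Mason. The bound on ratios of $g$ under (1.3) is due to Csörgő and Révész (1978). Locating a sample quantile by testing two nearby points is classical; see Bahadur (1966). So is bounding a perturbed optimal value by inserting near-optimizers; see Danskin (1967), Shapiro (1991) and Cárcamo, Cuevas and Rodríguez (2020). The resulting differentiability is in general not uniform in a parameter such as $t$ [Firpo, Galvao and Parker (2019)], and we do not use it. Our martingale is the familiar one behind the linear bound of Daniels (1945); see Shorack and Wellner (1986).

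Later work on generalized quantiles includes the Bahadur–Kiefer approximations of Polonik (1997) and the tolerance regions of Di Bucchianico, Einmahl and Mushkudiani (2001). Einmahl, Gantner and Sawitzki (2010) treat the shorth plot by extending Vervaat's lemma. We know of no earlier proof of Theorem 1.1 in this generality that avoids the inversion step.

## 2. An example

Let $P$ have the density $f(x)=\frac13\min(|x-2|,1)$ on $(0,4)$, with distribution function $F$. Take

$$
\mathbb A=\{(-\infty,x]:0<x<4\},\qquad \lambda((-\infty,x])=x.
$$

Then $U=F^{-1}$ is continuous and strictly increasing, $U_n$ is the ordinary sample quantile function, $T_t=\{(-\infty,U(t)]\}$ and $h=f$. Condition (C₃) is Donsker's theorem, and (C₈) holds because every $A\in\mathbb A$ belongs to $T_{H(\lambda(A))}$. The other six conditions are immediate. Since $h=1/3$ near both endpoints, the tail assumptions of Theorem 1.2 hold too.

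Nevertheless $g(1/2)=f(2)=0$. Thus $\beta_n(1/2)=0$ for every $n$, whereas $B(1/2)$ is normal with variance $1/4$. So (1.4) fails, as does (1.2) when $a\le1/2\le b$.

## 3. Proofs of the theorems

Note first that $U$ is continuous. Indeed, if $t_k\to t\in(0,1)$ and $A\in T_t$, then (C₆) provides $A_k\in T_{t_k}$ with $d_0(A_k,A)\to0$, and $U(t_k)=\lambda(A_k)\to\lambda(A)=U(t)$ by (C₁). Thus $U$ maps $(0,1)$ onto $(L,R)$, $g$ is continuous and nonnegative, and $U'=1/g$ wherever $g>0$.

We discard a null set, so that at every $\omega$ the convergence (1.1) holds and $B_P$ is bounded, uniformly continuous and zero at $\emptyset$ and $\mathbb R^d$. For $\varepsilon>0$ write

$$
t_n^{\pm}=t+n^{-1/2}\bigl(-B(t)\pm\varepsilon\bigr).
$$

**PROPOSITION 3.1.** *Assume* (C₁)–(C₈), *and fix $\omega$ and $\varepsilon>0$. For all large $n$, simultaneously for all $0<t<1$,*

$$
U_n(t)\le U(t_n^+)\quad\text{if }0<t_n^+<1,\tag{3.1}
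$$

$$
U_n(t)\ge U(t_n^-)\quad\text{if }0<t_n^-<1.\tag{3.2}
$$

**PROOF.** By (1.1) and the path properties of $B_P$, there are $K<\infty$ and $\gamma>0$ such that, for all large $n$, we have $|\alpha_n|\le K$, $|B|\le K$ and

$$
|\alpha_n(A)-B_P(A')|\le\varepsilon/2\quad\text{whenever }A,A'\in\mathbb A,\ d_0(A,A')<2\gamma.\tag{3.3}
$$

Let $\delta$ correspond to $\gamma$ in both (C₆) and (C₈). Take $n$ so large that also $n^{-1/2}(2K+\varepsilon)<\delta$.

For (3.1), choose $A'\in T_t$ with $B_P(A')\ge B(t)-\varepsilon/2$. Since $|t_n^+-t|<\delta$, condition (C₆) gives an $A\in T_{t_n^+}$ with $d_0(A,A')<\gamma$. By (3.3),

$$
P_n(A)=t_n^++n^{-1/2}\alpha_n(A)\ge t_n^++n^{-1/2}(B(t)-\varepsilon)=t.
$$

Hence $U_n(t)\le\lambda(A)=U(t_n^+)$.

If (3.2) fails, some $A\in\mathbb A$ has $P_n(A)\ge t$ and $\lambda(A)<U(t_n^-)$. By (C₄) and the definition of $U$, also $\lambda(A)\ge U(P(A))$. So $r=H(\lambda(A))$ is defined, and

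$$
t-n^{-1/2}K\le P(A)\le r<t_n^-\le t+n^{-1/2}K.
$$

These numbers and $t$ lie in an interval of length less than $\delta$. Therefore (C₈), with $s=t_n^-$, gives a set in $T_r$ at distance less than $\gamma$ from $A$, and (C₆) then gives an $A'\in T_t$ with $d_0(A,A')<2\gamma$. By (3.3), $\alpha_n(A)\le B(t)+\varepsilon$, so

$$
P_n(A)=P(A)+n^{-1/2}\alpha_n(A)<t_n^-+n^{-1/2}(B(t)+\varepsilon)=t,
$$

a contradiction. □

**PROOF OF THEOREM 1.1.** Suppose that $g>0$ on $[a,b]$, and fix $\omega$ and $\varepsilon>0$. The derivative $U'=1/g$ is uniformly continuous on a neighborhood of $[a,b]$, and $B$ is bounded. Hence $t_n^\pm\to t$ uniformly, and the mean value theorem gives

$$
g(t)\,n^{1/2}\bigl(U(t_n^\pm)-U(t)\bigr)\to-B(t)\pm\varepsilon\quad\text{uniformly on }[a,b].
$$

By Proposition 3.1, for large $n$ and all $t\in[a,b]$, the value $\beta_n(t)$ lies between the two expressions on the left. Thus $\limsup_n\sup_{[a,b]}|\beta_n+B|\le\varepsilon$, and (1.2) follows.

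Conversely, if $g(t)=0$ for some $t\in[a,b]$, then $\beta_n(t)=0$ a.s. for all $n$. But for $A\in T_t$ we have $\mathbb P(B(t)>0)\ge\mathbb P(B_P(A)>0)=1/2$. So the convergence in (1.2) fails, even in probability. □

For Theorem 1.2 we need one more bound, to control the right tail.

**LEMMA 3.1.** *Assume* (C₅), *and let $D>4$. For every $n$ there is an event $E_n$, of probability at least $1-4/D$, on which*

$$
U_n(t)\le U\bigl(1-(1-t)/D\bigr)\quad\text{for all }0<t<1.\tag{3.4}
$$

**PROOF.** For $k\ge1$ choose $A_k\in T_{1-2^{-k}}$, and put $G_k=\bigcup_{j\ge k}A_j^c$. The $G_k$ decrease, and $0<P(G_k)\le2^{1-k}$. For the sample $X_1,\dots,X_n$, given $P_n(G_1),\dots,P_n(G_k)$, the count $nP_n(G_{k+1})$ is binomial with parameters $nP_n(G_k)$ and $P(G_{k+1})/P(G_k)$. So $Z_k=P_n(G_k)/P(G_k)$ is a nonnegative martingale with mean $1$. By Doob's maximal inequality, $\sup_kZ_k>D/4$ has probability at most $4/D$. Hence

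$$
E_n=\{1-P_n(A_k)\le D2^{-k-1}\text{ for all }k\ge1\}
$$

has probability at least $1-4/D$. This event involves only countably many coordinates of $\alpha_n$, so its probability is the same on the space of (1.1).

Given $t$, take the $k\ge1$ with $2^{-k-1}<(1-t)/D\le2^{-k}$. On $E_n$ we have $P_n(A_k)\ge t$, and so $U_n(t)\le U(1-2^{-k})\le U(1-(1-t)/D)$. □

**PROOF OF THEOREM 1.2.** Since $\lambda\ge0$, the limit $L$ is finite. Put $U(0)=L$ and $g(0)=h(L+)$, so that $U$ and $g$ are continuous on $[0,1)$ and $g$ is positive there. Extend $H$ by $H(L)=0$ and $H=1$ on $[R,\infty]$. As $\lambda(A)\ge U(P(A))>L$ for all $A\in\mathbb A$, we may define $V_n=H\circ U_n$, with values in $[0,1]$.

A set in $T_t$ is at distance $t$ from $\emptyset$ and $1-t$ from $\mathbb R^d$, so $B(0+)=B(1-)=0$. Fix $\omega$ and $\varepsilon>0$. Near the endpoints $|B(t)|<\varepsilon$, which means $t_n^-<t<t_n^+$. Since also $t_n^\pm\to t$ uniformly, for large $n$ we have $t_n^+>0$ and $t_n^-<1$ throughout $(0,1)$. Proposition 3.1 now yields $t_n^-\le V_n(t)\le t_n^+$ for all $t$, the lower bound being trivial if $t_n^-\le0$ and the upper bound if $t_n^+\ge1$. Therefore

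$$
\Delta_n:=\sup_{0<t<1}\bigl|n^{1/2}(V_n(t)-t)+B(t)\bigr|\to0.\tag{3.5}
$$

Fix $D>4$. On $E_n$, (3.4) gives $V_n(t)\le1-(1-t)/D$ and $U_n=U\circ V_n$. By the mean value theorem, on $E_n$,

$$
|\beta_n(t)+B(t)|\le\frac{g(t)}{g(\theta)}\,\Delta_n+\Bigl|\frac{g(t)}{g(\theta)}-1\Bigr|\,|B(t)|,\tag{3.6}
$$

where $\theta=\theta_n(t)$ lies between $t$ and $V_n(t)$. In particular $\theta\le1-(1-t)/D$.

There are constants $c<1$ and $\kappa\ge1$ such that

$$
g(t)/g(u)\le\kappa\quad\text{whenever }c<t<1\text{ and }c<u\le1-(1-t)/D.\tag{3.7}
$$

To see this, choose $c$ so that $g$ is nonincreasing on $[c,1)$. If $g(1-)>0$, take $\kappa=g(c)/g(1-)$. Otherwise, for $c$ close enough to $1$, (1.3) gives

$$
(\log g)'(u)=\frac{h'(U(u))}{h(U(u))^2}\ge-\frac{M}{1-u},\qquad c<u<1,
$$

so $g(u)(1-u)^{-M}$ is nondecreasing on $(c,1)$. The ratio in (3.7) is then at most $1$ for $u\le t$, and at most $((1-t)/(1-u))^M$ for $u>t$. Thus $\kappa=D^M$ will do.

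Let $c<b<1$. By (3.5), $V_n(t)\to t$ uniformly. So the ratio in (3.6) tends to $1$ uniformly on $(0,b]$, and by (3.7) it is eventually at most $\kappa$ on $(b,1)$. Consequently

$$
\limsup_{n\to\infty}\ 1_{E_n}\sup_{0<t<1}|\beta_n(t)+B(t)|\le\kappa\sup_{b<t<1}|B(t)|\quad\text{a.s.}
$$

Letting $b\uparrow1$ shows that the left side is zero. Hence, for every $\eta>0$,

$$
\limsup_{n\to\infty}\ \mathbb P\Bigl(\sup_{0<t<1}|\beta_n(t)+B(t)|>\eta\Bigr)\le4/D,
$$

and (1.4) follows on letting $D\to\infty$. □
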